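# Less Is Universal: Expert Selection in Soft Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropping experts from a Mixture of Experts (MoE) layer is usually seen as a trade of accuracy for computation. In this spirit, Chung et al. proposed evaluating only the $k$ experts of a Soft MoE that receive the most combine weight. We ask what this rule does to representation power, and find that it turns a non-universal layer into a universal one. When all experts are used, there is an explicit permutation invariant label on four or more tokens for which a Soft MoE with a linear head does no better than predicting zero, however many experts it has and however powerful they are. With the selection rule, the same architecture approximates every permutation invariant function in $L^p$, for every input distribution with a density. It suffices to keep enough experts and drop enough experts, so any fixed proportion works for large layers. For normalized tokens, the layer approximates every equivariant sequence-to-sequence map, at an explicit rate. Both positive results use experts that ignore their inputs. All interaction between tokens passes through the position of the top-$k$ cutoff.

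## 1 Introduction

Mixture of Experts layers allow a model to hold many parameters without applying all of them to every token. The Sparse MoE [1] sends each token to a few experts. The Soft MoE [2] gives each expert a weighted average of the tokens, called a slot, and gives each token a weighted average of the expert outputs. It makes no discrete choices, but it evaluates every expert on every input.

Chung, Malik, Schneider, Li and Singh [3] studied two aspects of this architecture. On representation power, they proved that a single Lipschitz expert cannot approximate the Euclidean norm, and observed that adding experts lowers the error. On specialization, they introduced a rule (their Algorithm 1) that ranks the $n$ experts by total combine weight and evaluates only the top $k$. In trained models with many experts, this rule retains most of the accuracy.

In this paper we connect the two topics. The rule ranks experts using all tokens at once, so it opens a route between tokens that the original layer lacks. We show that this route is more powerful than the slots themselves. Our contributions are as follows:

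- We prove that a Soft MoE which uses all its experts obeys a linear identity that is independent of its size. With an affine head, it can approximate neither the handedness of a set of tokens nor the Euclidean norm.
- For normalized tokens, we prove that the layer with selection is a universal sequence-to-sequence approximator, even with constant experts. For Lipschitz targets, it needs as many experts as a lookup table has entries, up to a constant factor, and it evaluates a vanishing fraction of them.
- For unnormalized tokens, we prove universality for invariant targets whenever $k$ and $n-k$ are both large. This covers the proportions $k=n/2$, $n/4$ and $n/8$ used in [3].

## 2 Problem Formulation

### 2.1 Preliminaries

The input $X\in\mathbb R^{m\times d}$ has rows (tokens) $x_1,\dots,x_m$, and $\|X\|_2$ is the Euclidean norm of its entries. A layer has continuous experts $f_1,\dots,f_n:\mathbb R^d\to\mathbb R^d$ and a router with columns $\phi_1,\dots,\phi_n\in\mathbb R^d$. Its slots and combine weights are

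$$
s_\phi(X)=\frac{\sum_i e^{\langle\phi,x_i\rangle}x_i}{\sum_i e^{\langle\phi,x_i\rangle}},
\qquad
C_j(x)=\frac{e^{\langle\phi_j,x\rangle}}{Z(x)},
\qquad
Z(x)=\sum_{j=1}^n e^{\langle\phi_j,x\rangle}.
$$

**Definition 1.** The *score* of expert $j$ is $\sum_i C_j(x_i)$. Let $S_k(X)$ contain the $k$ experts of largest score. The map $\mathrm{sMoE}_k:\mathbb R^{m\times d}\to\mathbb R^{m\times d}$ has rows

$$
\mathrm{sMoE}_k(X)_i=\sum_{j\in S_k(X)}C_j(x_i)\,f_j\big(s_{\phi_j}(X)\big).
$$

The *full layer* $\mathrm{sMoE}_n$ is the ordinary Soft MoE. For $k<n$, we obtain the layer produced by Algorithm 1 of [3]. Ties may be broken by any fixed measurable rule.

A *full model* is a real-valued affine function of the pair $(X,\mathrm{sMoE}_n(X))$. The *summation head*, written $\mathrm{sum}$, adds all entries of a matrix. A target is *invariant* if permuting the tokens leaves it unchanged, and *equivariant* if doing so permutes its output rows in the same way. All targets are Borel, and $1\le p<\infty$ throughout.

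### 2.2 Our Investigation

The experiments in [3] suggest that the weakness of one expert might disappear as experts are added. To measure the effect of selection, we first need to know whether it does.

> *Q1: Is the full layer universal when the number of experts is unlimited?*

Selection is intended to approximate the full layer. One might therefore expect it to inherit every limitation of the full layer. On the other hand, whether an expert is kept depends on the scores of all the other experts.

> *Q2: Can dropping experts let the layer represent functions that no full layer can approximate?*

We answer Q1 in Section 3 and Q2 in Section 4.

## 3 Representation Failure of the Full Layer

For $d\ge4$, let $\hat x_i\in\mathbb R^4$ hold the first four coordinates of $x_i$, and put $\gamma_i=\langle x_i,x_1+\dots+x_m\rangle$. Define the invariant polynomial

$$
\chi(X)=\det\Big(\sum_i\hat x_i,\ \sum_i\gamma_i\hat x_i,\ \sum_i\gamma_i^2\hat x_i,\ \sum_i\gamma_i^3\hat x_i\Big).
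$$

Its sign records the handedness of the tokens. Rotations of the first four coordinates preserve it, and reflections reverse it.

**Theorem 1.** *Fix $m,d\ge4$.*

*(a) Let $X$ be standard Gaussian, or uniform on $(S^{d-1})^m$. Then $\chi(X)\ne0$ almost surely, and every full model $F$ satisfies*
$$\mathbb E\,|\operatorname{sign}\chi(X)-F(X)|\ge1.$$

*(b) Let $X$ be standard Gaussian. There is $c=c(m,d)>0$ such that every full model $F$ satisfies*
$$\mathbb E\,\big|\,\|X\|_2-F(X)\big|\ge c.$$

The proof is in Appendix A. We comment on the statement and its scope.

**No Dependence on Size.** Neither bound depends on the number of experts or on their complexity. The error in (a) is that of the zero function.

**Source of the Failure.** An expert can be approximated by sums of exponentials $e^{\langle\xi,s\rangle}$. Applied to the slot $s_\phi(X)$, such a term sees the tokens only along $\phi$ and $\xi$. The combine weight adds one more vector, the receiving token. In four dimensions, some reflection fixes any three vectors.

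**The Head.** The theorem of [3] allows a nonlinear Lipschitz head, but concerns one expert and arbitrarily large inputs. Ours requires an affine head, but allows any number of experts, a residual connection, and average error. The MNIST model and the norm model of [3] both have affine heads.

**Two Tokens.** Some lower bound on $m$ is needed, as the next result shows. It is proved in Appendix B.

**Proposition 1.** *For $m=2$ and any $d$, full layers approximate every continuous equivariant map uniformly on compact sets.*

The norm experiments in [3] use $(m,d)=(2,5)$ and $(5,2)$. Proposition 1 shows that the first setting has no error floor on compact sets. Theorem 1 shows that a floor appears once both dimensions reach four. The answer to Q1 is therefore negative.

## 4 Universality of Expert Selection

In this section, every expert is a *constant* function. The slots then play no role, and the full layer acts on each token separately. Any interaction between tokens must come from $S_k(X)$.

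### 4.1 Can Tokens Communicate Through the Cutoff?

We start with tokens on the unit sphere, where the mechanism is easiest to see.

**Theorem 2.** *Fix $m,d\ge2$. Let $\rho$ be a distribution on $(S^{d-1})^m$ under which the tokens are almost surely distinct. For every equivariant $T\in L^p(\rho;\mathbb R^{m\times d})$ and every $\varepsilon>0$, there are $k<n$, a router and $n$ constant experts such that*
$$\|T-\mathrm{sMoE}_k\|_{L^p(\rho)}<\varepsilon.$$
*If $\rho$ is uniform, $p=1$, $\varepsilon\le1$, and $T$ is 1-Lipschitz and bounded by 1, then one can take*
$$n=O_{m,d}\big(\varepsilon^{-m(d-1)}\big),\qquad k=O_{m,d}\big(\varepsilon^{-(m-1)(d-1)}\big).$$

The proof is in Appendix C.

**The Mechanism.** We divide the sphere into small cells and give each cell an integer code and a group of experts. A token activates the group of its cell. Within a group, the scores form a ladder, shifted according to the code. The $m$ active ladders compete for $k$ places. If their codes are $c_1,\dots,c_m$, the number of places won by ladder $i$ is exactly

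$$
\frac km+mc_i-(c_1+\dots+c_m).
$$

Each group thus learns the sum of the other codes, and we choose the codes so that this sum identifies the other cells. The expert outputs telescope to the required value.

### 4.2 Does Every Proportion of Experts Work?

The preceding construction sees only the directions of the tokens, and it keeps a small fraction of the experts. For invariant targets, a different construction removes both restrictions.

Call $X$ *generic* if its rows are linearly independent over $\mathbb Q$ and its real rank is at least two. For $m,d\ge2$, this holds almost surely under any distribution with a density on $\mathbb R^{m\times d}$ or on $(S^{d-1})^m$.

**Theorem 3.** *Fix $m,d\ge2$, and let $X\sim\rho$ be almost surely generic. For every invariant $t\in L^p(\rho)$ and every $\varepsilon>0$, there is $N$ with the following property. Whenever $N\le k\le n-N$, there are a router and $n$ constant experts such that*

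$$
\|t-\mathrm{sum}\circ\mathrm{sMoE}_k\|_{L^p(\rho)}<\varepsilon
\qquad\text{and}\qquad
\|\mathrm{sum}\circ\mathrm{sMoE}_n\|_{L^p(\rho)}<\varepsilon.
$$

The proof is in Appendix D.

**The Mechanism.** Most experts form a single ladder near $\phi=0$. The others are probes. In the limit of many experts, a probe at $\phi$ outranks the ladder exactly when

$$
g_X(\phi):=\sum_{i=1}^m e^{\langle\phi,x_i\rangle}-m
$$

is positive. We repeat the probes with binary multiplicities, so that the position of the cutoff in the ladder records all their signs. It remains to show that the signs of $g_X$ determine the tokens. We deduce this from Ax's transcendence theorem [4].

**Separation.** For Gaussian inputs, both targets of Theorem 1 can be approximated arbitrarily well by keeping half of the experts. Neither can be approximated by keeping all of them. This answers Q2 affirmatively.

**Specialization.** In Theorem 3, the same weights compute $t$ with selection and nearly zero without it. The agreement between selected and full predictions reported in [3] is thus a property of their trained models, and the architecture does not guarantee it. Moreover, an input-dependent subset can predict accurately even though none of its experts reads the input.

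## 5 Related Work

**Expressivity of Mixtures of Experts.** The closest work is [3], which supplies both the selection rule and the norm target. For Sparse MoE, Boix-Adserà and Rigollet [5] prove separations governed by the number of active experts, and Su et al. [6] count the linear regions created by top-$k$ routing. These works compare models of limited size acting on one token. Our separation concerns interaction between tokens and holds against full layers of every size.

**Computing by Selection.** Maass [7] showed that one $k$-winner-take-all gate, applied to weighted sums, can compute any Boolean function, and that a soft version is a universal approximator. The idea of computing with ranks in Theorem 3 is in his spirit. His gate receives freely chosen weighted sums of the input, whereas our scores are prescribed sums of softmax weights, with no biases. Wang et al. [8] and Sun et al. [9] showed that expert choice routing leaks information between tokens, and the latter observed that a single cutoff can carry many bits. We show that, for the rule of [3], such a channel alone gives universality.

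**Functions of Sets.** Encoding a set by a sum of codes is the idea of Deep Sets [10]. Quantizing, encoding the context, and looking up the answer is the strategy of Yun et al. [11] for transformers. Codes with distinct sums are classical [12]. Our contribution in Theorem 2 is to make the cutoff compute the sum and deliver it to every token.

**Linear Obstructions.** Theorem 1 belongs to the tradition of linear obstructions for sums of ridge functions, developed by Lin and Pinkus [13] and applied to shallow equivariant networks by Pacini et al. [14].

## 6 Discussion

**Limitations.** Our positive results concern representation. They use nearly tied scores and large expert outputs, and we do not claim that training finds such solutions. They hold in $L^p$ rather than uniformly, and Theorem 3 gives no bound on $N$. We do not know whether universality survives when $k$ or $n-k$ stays bounded, or whether Theorem 2 extends to unnormalized tokens. Theorem 1 does not apply to deeper networks or nonlinear heads.

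**Conclusion.** A single full Soft MoE layer has a limitation that no number of experts removes. The selection rule of [3] removes it without adding a parameter. A rule introduced to save computation is therefore also a mechanism for mixing tokens, and it suffices for universal approximation.

## References

[1] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. ICLR, 2017.

[2] J. Puigcerver, C. Riquelme, B. Mustafa, N. Houlsby. From sparse to soft mixtures of experts. ICLR, 2024.

[3] Y. Chung, D. Malik, J. Schneider, Y. Li, A. Singh. Beyond parameter count: Implicit bias in soft mixture of experts. arXiv:2409.00879, 2024.

[4] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268, 1971.

[5] E. Boix-Adserà, P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. Preprint, 2025.

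[6] Y. Su, H. Tang, Z. Gong, Y. Liu. Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.

[7] W. Maass. On the computational power of winner-take-all. *Neural Computation* 12, 2000.

[8] L. Wang, H. Gao, C. Zhao, X. Sun, D. Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.

[9] H. Sun, Y. Liu, Y. Wu, L. Sun. Expert threshold routing for autoregressive language modeling with dynamic computation allocation and load balancing. arXiv:2603.11535, 2026.

[10] M. Zaheer et al. Deep sets. NeurIPS, 2017.

[11] C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

[12] R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. *Commentarii Mathematici Helvetici* 37, 1962.

[13] V. Ya. Lin, A. Pinkus. Fundamentality of ridge functions. *Journal of Approximation Theory* 75, 1993.

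[14] M. Pacini, G. Santin, B. Lepri, S. Trivedi. On universality classes of equivariant networks. NeurIPS, 2025.

## A Proof of Theorem 1

Let $O(4)$ act on the first four coordinates of $\mathbb R^d$, and let $dQ$ be its Haar probability measure.

**Lemma 1.** *For every full model $F$ and all $B,V\in\mathbb R^{m\times d}$,*
$$\int_{O(4)}\det(Q)\,F(B+VQ)\,dQ=0.$$

*Proof.* The model is a finite linear combination of a constant, entries of $X$, and terms $C_j(x_i)f(s_{\phi_j}(X))$ with $f$ continuous and real-valued. The slots of $B+VQ$ lie in a compact set. By the Stone–Weierstrass theorem, it suffices to treat $f(s)=e^{\langle\xi,s\rangle}$. Since $\langle\xi,s_\phi(X)\rangle$ is a function of $X\phi$ and $X\xi$, every term then has the form $h(x_i,X\phi,X\xi)$.

Let $b_i,v_i$ be the $i$th rows of $B,V$. Write $Q=UQ'$, where $Q'$ is Haar on $O(4)$ and $U$ is independent and Haar on the subgroup fixing $v_i$. Then $Q$ is Haar, and the term equals

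$$
h\big(b_i+v_iQ',\ B\phi+VUQ'\phi,\ B\xi+VUQ'\xi\big).
$$

Fix $Q'$. Some unit vector of $\mathbb R^4$ is orthogonal to $v_i$, $Q'\phi$ and $Q'\xi$. Let $R$ be the reflection along it. The substitution $U\mapsto UR$ preserves the law of $U$ and the displayed value, and it reverses $\det Q$. Hence the integral over $U$ is zero. ∎

**Part (a).** Take three unit tokens in $\operatorname{span}(e_1,e_2,e_3)$ with pairwise inner products $0.1$, $0.2$ and $0.3$. Their Gram matrix is positive definite, so they exist and are linearly independent. Let the other $m-3$ tokens equal $e_4$. The four values of $\gamma_i$ are $1.3$, $1.4$, $1.5$ and $m-3$, which are distinct.

At this input, $\chi$ is the product of $m-3$, a Vandermonde determinant, and the determinant of the four distinct tokens. So it is nonzero. By analyticity, $\chi\ne0$ almost surely under both distributions.

Put $t=\operatorname{sign}\chi$, so that $t(XQ)=\det(Q)\,t(X)$. We may assume $F$ is integrable. Since $XQ$ has the law of $X$, Lemma 1 with $B=0$ gives

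$$
\mathbb E[tF]=\mathbb E\Big[t(X)\int\det(Q)F(XQ)\,dQ\Big]=0.
$$

Therefore $\mathbb E|t-F|\ge\mathbb E[t(t-F)]=1$.

**Part (b).** Let $V$ have $I_4$ in its upper left corner and zeros elsewhere. Define $\mathcal Mh(B)=\int\det(Q)\,h(B+VQ)\,dQ$, and put $t(X)=\|X\|_2$. We have $\|2V+VQ\|_2^2=20+4\operatorname{tr}Q$, where the trace is taken on $\mathbb R^4$. Since $|\operatorname{tr}Q|\le4$, the binomial series gives

$$
\mathcal Mt(2V)=\sqrt{20}\sum_{j\ge0}\binom{1/2}{j}5^{-j}\mu_j,
\qquad
\mu_j=\int\det(Q)(\operatorname{tr}Q)^j\,dQ.
$$

The number $\mu_j$ is the multiplicity of the determinant representation in $(\mathbb C^4)^{\otimes j}$. Thus $\mu_j\ge0$, $\mu_0=0$ and $\mu_4\ge1$. The substitution $Q\mapsto-Q$ shows that $\mu_j=0$ for odd $j$. Since $\binom{1/2}{j}<0$ for even $j\ge2$, we obtain $\mathcal Mt(2V)<0$.

By continuity, $\mathcal Mt\le-c'<0$ on a ball $\mathcal B$ around $2V$. Let $\mathcal B'$ be a ball containing every $\mathcal B+VQ$. Lemma 1 and Fubini's theorem give

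$$
c'\operatorname{vol}(\mathcal B)\le\int_{\mathcal B}|\mathcal M(t-F)|\le\int_{\mathcal B'}|t-F|.
$$

The Gaussian density is bounded below on $\mathcal B'$, which completes the proof. ∎

## B Proof of Proposition 1

By equivariance, it suffices to approximate the first output row. Put

$$E_{\phi,\xi}(X)=\exp\big(\langle\phi,x_1\rangle+\langle\xi,s_\phi(X)\rangle\big).$$

Every finite sum $\sum_jv_jE_{\phi_j,\xi_j}$ with $v_j\in\mathbb R^d$ is a locally uniform limit of first rows. Indeed, use the experts $f_j(s)=Dv_je^{\langle\xi_j,s\rangle}$, add $D$ zero experts with router column $0$, and let $D\to\infty$. So it suffices to show that the closed span $\mathcal E$ of the $E_{\phi,\xi}$ contains all polynomials.

Write $x_1=c+u$ and $x_2=c-u$, and put $z=\langle\phi,u\rangle$. Then $s_\phi=c+u\tanh z$, and

$$
E_{\phi,\eta-\phi}=\omega(z)\exp\big(\langle\eta,c\rangle+\langle\eta,u\rangle\tanh z\big),
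\qquad \omega=e^h,\quad h(z)=z-z\tanh z.
$$

Replace $(\eta,\phi)$ by $(\alpha\eta,\beta\phi)$ and apply $\partial_\alpha^a\partial_\beta^b$ at zero. The result lies in $\mathcal E$ and equals

$$
\omega^{(b)}(0)\,\langle\eta,c\rangle^a\langle\phi,u\rangle^b+\big(\text{a polynomial of degree less than $a$ in $c$}\big).
$$

We claim that $\omega^{(b)}(0)\ne0$. The derivatives of $\tanh$ at zero are integers, and those of even order vanish. So $h'(0)=1$, while $h^{(j)}(0)=-j\tanh^{(j-1)}(0)$ is an even integer for $j\ge2$. Leibniz's rule applied to $\omega'=h'\omega$ shows inductively that every $\omega^{(b)}(0)$ is an odd integer.

Powers of linear forms span the homogeneous polynomials of each degree. Induction on $a$ now puts every polynomial in $\mathcal E$. ∎

## C Proof of Theorem 2

We may assume that $T$ is continuous. To see this, average $\rho$ over token permutations, approximate $T$ by a continuous map in the resulting $L^p$ space, and symmetrize that map.

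Fix $0<\delta\le1$ and a $\delta$-net $u_1,\dots,u_A$ of the sphere with $A=O_d(\delta^{-(d-1)})$. For almost every rotation of the net, each token almost surely has a unique nearest net point. Fix such a rotation. Let $a(x)$ be the index of the nearest point, which we call the cell of $x$. Put $r(x)=\langle u_{a(x)},x\rangle\in[1/2,1]$.

**Codes.** Choose a prime $q$ between $\max(A,m)$ and $2\max(A,m)$. Let $c_a$ be the integer whose digits in base $mq$ are the residues of $a,a^2,\dots,a^{m-1}$ modulo $q$. Then $0\le c_a<W:=(mq)^{m-1}$.

Adding $m-1$ codes produces no carries. The sum therefore determines the first $m-1$ power sums of the indices modulo $q$. By Newton's identities, it determines the multiset of indices.

**The router.** Put $K=mW$, $L=2K$, $n=AL$ and $k=mK$. Index the experts by $(a,l)$ with $1\le a\le A$ and $1\le l\le L$. For $R,\eta>0$, give expert $(a,l)$ the column $(R+\eta\lambda_{a,l})u_a$, where

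$$
\lambda_{a,l}=4^{mc_a-l}\quad(l<L),\qquad \lambda_{a,L}=-\sum_{l<L}\lambda_{a,l}.
$$

As $R\to\infty$, the weight $C_{a,l}(x)$ tends to zero if $a\ne a(x)$. If $a=a(x)$, it tends to

$$
\frac{e^{\eta\lambda_{a,l}r(x)}}{\sum_{l'}e^{\eta\lambda_{a,l'}r(x)}}
=\frac{1+\eta\lambda_{a,l}r(x)}{L}+O(\eta^2). \tag{1}
$$

The error term is uniform in $x$, and the left side is strictly decreasing in $l$.

**The selected set.** Suppose the cells $a_i=a(x_i)$ are distinct. For $l<L$, call $mc_{a_i}-l$ the *height* of expert $(a_i,l)$. One unit of height multiplies $\lambda$ by four, while $r$ varies by at most a factor of two. So, for all sufficiently small $\eta$ independent of $X$, (1) shows that greater height gives a strictly greater limiting score. The experts $(a_i,L)$ and the experts of unoccupied cells rank below all of these.

Let $\sigma=\sum_ic_{a_i}$. The experts in cell $a_i$ of height at least $\sigma-K$ are those with

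$$
l\le k_i:=K+mc_{a_i}-\sigma.
$$

Since $|mc_{a_i}-\sigma|<K$, we have $1\le k_i<L$. Also $\sum_ik_i=mK=k$. Hence, for all large $R$,

$$
S_k(X)=\{(a_i,l):1\le i\le m,\ 1\le l\le k_i\}. \tag{2}
$$

**The experts.** The pair $(a_i,k_i)$ determines $\sum_{i'\ne i}c_{a_{i'}}=K+(m-1)c_{a_i}-k_i$, and hence the set of other cells. By equivariance, the table

$$G(a_i,k_i)=T(u_{a_1},\dots,u_{a_m})_i$$

is well defined as $(a_1,\dots,a_m)$ ranges over tuples of distinct cells. Set all other entries to zero, including $G(a,0)$. Let expert $(a,l)$ be the constant $L\big(G(a,l)-G(a,l-1)\big)$. By (1) and (2), output row $i$ tends to $G(a_i,k_i)+O(\eta)$ as $R\to\infty$.

**The error.** If two tokens share a cell, the limiting scores in each occupied cell still decrease strictly in $l$. For large $R$, the selected experts of each occupied cell therefore form an initial segment. Each output row is then within $O(\eta)+o(1)$ of a table entry.

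All outputs are bounded independently of $R$ and $\eta$. Let $\omega_T$ be the modulus of continuity of $T$. The reverse Fatou lemma gives

$$
\limsup_{\eta\to0}\limsup_{R\to\infty}\|T-\mathrm{sMoE}_k\|_{L^p(\rho)}
\le\omega_T(\sqrt m\,\delta)+(1+\sqrt m)\|T\|_\infty\,
\rho\Big(\min_{i\ne i'}\|x_i-x_{i'}\|\le2\delta\Big)^{1/p}.
$$

The right side tends to zero with $\delta$. Under the additional hypotheses it is $O_{m,d}(\delta)$, because the probability is $O_{m,d}(\delta^{d-1})$. Finally, $n=O_m(A^m)$ and $k=O_m(A^{m-1})$. ∎

## D Proof of Theorem 3

### D.1 One Level Set Determines the Tokens

We use the following form of Ax's theorem [4, Theorem 3]. If $y_1,\dots,y_\nu\in\mathbb C[[u_1,\dots,u_s]]$ have no constant term and are linearly independent over $\mathbb Q$, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_\nu,e^{y_1},\dots,e^{y_\nu})
\ge\nu+\operatorname{rank}(\partial y_a/\partial u_b). \tag{3}
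$$

**Lemma 2.** *Let $X,X'\in\mathbb R^{m\times d}$ be generic. If $g_{X'}$ vanishes on the zero set of $g_X$ near the origin, then $X$ and $X'$ have the same rows up to order.*

*Proof.* We have $g_X(0)=0$ and $\nabla g_X(0)=\sum_ix_i\ne0$. So near the origin the zero set is parametrized by an analytic immersion $\phi(u)$, with $u\in\mathbb R^{d-1}$ and $\phi(0)=0$.

No nonzero real linear form vanishes on this hypersurface. Otherwise the hypersurface would be an open piece of a hyperplane. The Hessian form $\sum_i\langle\phi,x_i\rangle^2$ of $g_X$ would vanish on that hyperplane, forcing $\operatorname{rank}X\le1$.

Let $\Gamma\subset\mathbb R^d$ be the additive group generated by the rows of $X$ and $X'$. Let $v_1,\dots,v_\nu$ be a $\mathbb Z$-basis of $\Gamma$, and let $r$ be the dimension of its real span. By the previous paragraph, the series $y_a=\langle\phi(u),v_a\rangle$ are linearly independent over $\mathbb Q$. Their Jacobian has rank at least $r-1$, and they generate a field of transcendence degree at most $r$. Thus (3) yields

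$$\operatorname{trdeg}_{\mathbb C}\mathbb C(e^{y_1},\dots,e^{y_\nu})\ge\nu-1.$$

The group ring $\mathbb C[\Gamma]$ is a Laurent polynomial ring in $\nu$ variables. Map it to $\mathbb C[[u]]$ by $[v]\mapsto e^{\langle\phi(u),v\rangle}$. By the last inequality, the kernel $\mathfrak p$ is a prime ideal of height at most one. It contains

$$g=\sum_i[x_i]-m\qquad\text{and}\qquad g'=\sum_i[x_i']-m.$$

We claim that $g$ is irreducible. Extend $x_1,\dots,x_m$ to a basis of the rational span of $\Gamma$. For a suitable integer $D\ge1$, dividing this basis by $D$ gives a basis of a free abelian group $\Gamma'\supseteq\Gamma$. In $\mathbb C[\Gamma']$, the element $g$ becomes $z_1^D+\dots+z_m^D-m$. This is irreducible by Eisenstein's criterion in $z_1$, since $z_2^D+\dots+z_m^D-m$ is nonconstant and squarefree. The units of both rings are the nonzero multiples of monomials, so $g$ is also irreducible in $\mathbb C[\Gamma]$. The same argument applies to $g'$.

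Since $\mathbb C[\Gamma]$ has unique factorization, both $g$ and $g'$ generate $\mathfrak p$. Hence $g'=c[v]g$ for some $c\ne0$ and $v\in\Gamma$. Each of $g,g'$ has $m\ge2$ coefficients equal to $1$ and one coefficient equal to $-m$. Comparing coefficients gives $c=1$ and $v=0$, so $g=g'$. ∎

### D.2 Finitely Many Signs Suffice

By truncation, we may assume that $t$ is bounded. Fix $\eta\in(0,1)$.

For generic $X$, the zero set of $g_X$ has Lebesgue measure zero. By Fubini's theorem, we can choose a unit vector $\theta$ and a dense sequence $\psi_1,\psi_2,\dots$ in $\mathbb R^d$, with $\psi_{2j}=-\psi_{2j-1}$, such that almost surely

$$
\Big\langle\theta,\sum_ix_i\Big\rangle\ne0
\qquad\text{and}\qquad
g_X(\psi_j)\ne0\ \text{ for all } j.
$$

Let $\mathcal G$ be the set of generic inputs with these properties. Define the bits $\beta_j(X)=\mathbf 1[g_X(\psi_j)>0]$. They have two properties on $\mathcal G$.

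1. *The bits determine the tokens up to order.* Each zero of $g_X$ near the origin is a limit of points $\psi_j$ where $g_X>0$, and also of points $\psi_j$ where $g_X<0$. If $X'$ has the same bits, then $g_{X'}$ vanishes there too, and Lemma 2 applies.

2. *Every pair $(\beta_{2j-1},\beta_{2j})$ contains a one, and some pair contains two.* The first claim follows from $g_X(\phi)+g_X(-\phi)\ge0$. For the second, $\operatorname{rank}X\ge2$ gives a vector $\phi\perp\sum_ix_i$ with $X\phi\ne0$. Since $e^z>1+z$ for $z\ne0$, both $g_X(\phi)$ and $g_X(-\phi)$ are positive. This condition is open, so it holds at some $\psi_j$.

By Lusin's theorem, there is a compact $\mathcal K\subset\mathcal G$ with $\rho(\mathcal K)>1-\eta$ on which $t$ and all the $\beta_j$ are continuous. Consider the pairs $(X,X')\in\mathcal K^2$ whose first $2J$ bits agree and which satisfy $|t(X)-t(X')|\ge\eta$. These sets are compact and decrease with $J$. By property 1, their intersection is empty, so they are empty for large $J$. By property 2 and compactness, for large $J$ every $X\in\mathcal K$ also has at least $J+1$ ones among its first $2J$ bits.

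Fix such a $J$. Write $\beta=(\beta_1,\dots,\beta_{2J})$ and $\mathcal P=\beta(\mathcal K)$. For each pattern in $\mathcal P$, let $G$ take the value of $t$ at some point of $\mathcal K$ with that pattern. Then

$$
|G|\le\|t\|_\infty,\qquad |G(\beta(X))-t(X)|<\eta\quad\text{for }X\in\mathcal K. \tag{4}
$$

### D.3 Construction of the Layer

Assume $\min(k,n-k)\ge(2J+1)4^J$, and put $\Delta=2k-n$.

**Probes.** Let $a_*=0$ if $\Delta\ge4^J$, and let $a_*=4^J$ otherwise. For each $j\le2J$, include $a_j=2^{j-1}+a_*$ experts with router column $\psi_j$ and output zero. Their total number is

$$P=4^J-1+2Ja_*<(2J+1)4^J.$$

The count $q(\beta)=\sum_ja_j\beta_j$ determines $\beta$, as one sees by reducing modulo $4^J$. Moreover,

$$
q(\beta)+q(\beta')\ne P+\Delta\qquad\text{for all }\beta,\beta'\in\mathcal P. \tag{5}
$$

Indeed, if $a_*=0$, the left side is at most $2P<P+\Delta$. Otherwise it is at least $(2J+2)4^J>P+\Delta$.

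**The ladder.** Put $L=n-P>n/2$. Define $H:\{0,\dots,L\}\to\mathbb R$ by

$$
H(k-q(\beta))=G(\beta),\qquad H(L-k+q(\beta))=-G(\beta)\qquad(\beta\in\mathcal P),
$$

and $H=0$ elsewhere. The two copies of the table allow the ladder to be ranked in either direction. All the displayed arguments lie strictly between $0$ and $L$. They are distinct by (5) and the injectivity of $q$. Thus $H$ is well defined, $H(0)=H(L)=0$, and

$$
\sum_{l=1}^L|H(l)-H(l-1)|\le\Lambda:=4^{J+1}\|t\|_\infty. \tag{6}
$$

Choose $R_n\ge1$ with $\rho(\max_i\|x_i\|>R_n)\le n^{-p-1}$. For $1\le l\le L$, give ladder expert $l$ the router column $\theta_l=l\theta/(n^2R_n)$ and the constant output

$$\frac nm\big(H(l)-H(l-1)\big)e_1.$$

### D.4 Convergence

Take any sequence of pairs $(n,k)$ with $\min(k,n-k)\to\infty$, and fix $X\in\mathcal G$. An expert with column $\phi$ has score $M(\phi)/n$, where

$$M(\phi)=\sum_i\frac{n}{Z(x_i)}\,e^{\langle\phi,x_i\rangle}.$$

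The number of probes is bounded and $\|\theta_l\|\le1/n$, so $Z(x_i)/n\to1$. Therefore $M\to m+g_X$ locally uniformly, together with first derivatives. Two things follow for all sufficiently late terms of the sequence:

- A probe at $\psi_j$ ranks strictly above the whole ladder if $\beta_j(X)=1$, and strictly below it otherwise.
- The ladder scores are strictly monotone in $l$, since $\langle\theta,\nabla g_X(0)\rangle\ne0$.

Write $q=q(\beta(X))$. The selected ladder indices then form one of the sets

$$I=\{1,\dots,k-q\}\qquad\text{or}\qquad I=\{L-k+q+1,\dots,L\}.$$

The prediction $F=\mathrm{sum}\circ\mathrm{sMoE}_k$ is

$$
F(X)=\sum_{l\in I}\frac{M(\theta_l)}m\big(H(l)-H(l-1)\big). \tag{7}
$$

We have $M(\theta_l)/m\to1$ uniformly in $l$. By (6), the sum is within $o(1)$ of $H(k-q)$ in the first case, and of $-H(L-k+q)$ in the second. Both values are bounded by $\|t\|_\infty$, and both equal $G(\beta(X))$ when $X\in\mathcal K$. By (4), $\limsup|F-t|$ is at most $\eta$ on $\mathcal K$ and at most $2\|t\|_\infty$ on $\mathcal G$.

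It remains to pass to $L^p$. Formula (7) holds for every input if $I$ denotes the selected ladder indices. When $\max_i\|x_i\|\le R_n$, we have $M(\theta_l)/m\le e^{2/n}n/L\le2e^2$, so $|F|\le2e^2\Lambda$. On the complementary event we have $|F|\le n\Lambda$, so that event contributes at most $(n\Lambda+\|t\|_\infty)^pn^{-p-1}\to0$. The reverse Fatou lemma gives

$$\limsup\|F-t\|_{L^p(\rho)}^p\le\eta^p+(2\|t\|_\infty)^p\eta.$$

For the full layer, $I=\{1,\dots,L\}$ and the sum telescopes to $H(L)-H(0)=0$. The same estimates give $\|\mathrm{sum}\circ\mathrm{sMoE}_n\|_{L^p(\rho)}\to0$.

Choose $\eta$ at the outset so that $\eta^p+(2\|t\|_\infty)^p\eta<\varepsilon^p$. Both inequalities of the theorem then hold eventually along every sequence with $\min(k,n-k)\to\infty$. Hence there is $N$ such that they hold whenever $\min(k,n-k)\ge N$. ∎
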